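# Normal up to a Point: Sharp Limit Laws for the Density Guidance Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Guidance sets the amount of detail in a diffusion sample by treating a normalized Laplacian of the noisy density as a standard normal variable. The theorem supporting this choice concerns a Gaussian mixture with a fixed number $K$ of components in dimension $D\to\infty$, and it gives no rate. We show that the worst-case error of the normal approximation, in both total variation and Kolmogorov distance, has exact order $\min\{1,\,D^{-1/2}+(\log K)^2/D\}$. For arbitrary data with finite second moments, we give a necessary and sufficient condition for normality on an interval of noise levels. Finally, we determine all possible limit laws when $\log K=o(D)$. They are mixtures of laws of scores of one-dimensional Gaussian convolutions, together with their limits. In the critical window $\log K\sim c\sqrt D$, the largest possible loss of variance equals the minimax risk of estimating a normal mean bounded by $c/\sqrt2$.

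## 1 Introduction

The likelihood that a diffusion model assigns to an image is closely tied to how much detail the image contains. Karczewski, Heinonen and Garg (2025) use this link to control generation. Their sampler is calibrated through the statistic

$$
h=\frac{\sigma^2\big(\Delta\log p(X)+\|\nabla\log p(X)\|^2\big)}{\sqrt{2D}},\qquad X\sim p, \tag{1}
$$

where $p$ is the data distribution on $\mathbb R^D$ convolved with $\mathcal N(0,\sigma^2\mathbf I_D)$. The user selects a level $q$, and the sampler takes the standard normal $q$-quantile as the $q$-quantile of $h$. For which data is this correct?

Their Theorem 1 shows that $h$ converges to $\mathcal N(0,1)$ as $D\to\infty$ if the data have $K$ atoms with fixed weights. This leaves three questions open. The first is the size of the error: the proof needs $\sqrt D$ to dominate the inverse weights, which for an empirical distribution means $K\ll\sqrt D$. The second is which property of the data produces normality. The third is what replaces the normal law when it fails.

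We address all three. Concretely, we

- prove a total variation bound, uniform in the means, weights and noise level, together with a matching lower bound for every $K$ and $D$ (Section 3);
- characterize the data distributions for which $h$ is asymptotically standard normal along an interval of noise levels (Section 4);
- find the exact set of limit laws for every subexponential growth rate of $K$ (Section 5).

All proofs are in the appendices.

## 2 Background

Logarithms are natural, $Z\sim\mathcal N(0,1)$, and $\Rightarrow$ denotes convergence in distribution. We write $d_{\rm TV}$ and $d_{\rm Kol}$ for the largest difference between two laws over Borel sets and over half-lines. The distance $d_{\rm BL}$ uses 1-Lipschitz test functions bounded by 1, and metrizes weak convergence. Throughout,

$$
\lambda=\sqrt{2/D}.
$$

### 2.1 The guidance statistic

Let $M\sim\nu$ be a data point in $\mathbb R^D$ with finite second moment. Let $X=M+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,\mathbf I_D)$ is independent of $M$. The statistic (1) is unchanged when $M$ and $\sigma$ are rescaled together, so a forward process $\alpha_tx_0+\sigma_t\varepsilon$ corresponds to $\sigma=\sigma_t/\alpha_t$.

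We denote by $\mathcal P_{K,D}$ the laws $\nu$ with at most $K$ atoms. An *empirical measure of $K$ points* gives weight $1/K$ to each of $K$ points, with repetitions allowed.

Since $\Delta\log p+\|\nabla\log p\|^2=\Delta p/p$, differentiating the Gaussian kernel gives

$$
h=\mathbb E[S\mid X],\qquad S=\frac\lambda2\big(\|\varepsilon\|^2-D\big).
$$

The variable $S$ is a standardized chi-square, so $S\Rightarrow Z$. Define the *variance deficit*

$$
\delta=1-\operatorname{Var}h=\mathbb E(S-h)^2 .
$$

If $\delta\to0$, then $h\Rightarrow Z$. Also $\mathbb Eh^4\le\mathbb ES^4\le15$, so variances converge whenever the laws of $h$ do. Hence

$$
h\Rightarrow Z\quad\Longleftrightarrow\quad\delta\to0. \tag{2}
$$

### 2.2 Denoising error and information

The divergence $\kappa(\mu)=\mathrm{KL}\big(\mathcal N(\mu,\sigma^2\mathbf I_D)\,\|\,p\big)$ measures how atypical the clean point $\mu$ is at noise level $\sigma$. We use three derived quantities:

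$$
L=\mathbb E\|\varepsilon-\mathbb E[\varepsilon\mid X]\|^2,\qquad
\mathcal I=\mathbb E\kappa(M),\qquad
V=\mathbb E\operatorname{Var}(\kappa(M)\mid X).
$$

Here $L$ is the optimal noise-prediction loss and $\mathcal I$ is the mutual information between $M$ and $X$.

Write $\gamma=\sigma^{-2}$ and $\operatorname{mmse}(\gamma)=\mathbb E\|M-\mathbb E[M\mid X]\|^2$, so that $L=\gamma\operatorname{mmse}(\gamma)$. We use the identities of Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009):

$$
\mathcal I=\frac12\int_0^\gamma\operatorname{mmse}(s)\,ds,\qquad
\operatorname{mmse}'(\gamma)=-\mathbb E\|\operatorname{Cov}(M\mid X)\|_F^2 . \tag{3}
$$

They imply $L\le2\mathcal I$. On $\mathcal P_{K,D}$ we also have $\mathcal I\le\log K$.

## 3 How many components, and how fast?

**Theorem 1 (Sharp rate).** *For all $K,D\ge1$, all $\sigma>0$ and all $\nu\in\mathcal P_{K,D}$,*

$$
d_{\rm TV}(h,Z)\le\frac3{\sqrt D}+\frac{11\log^2(eK)}{D}. \tag{4}
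$$

*Conversely, there is a universal $c>0$ such that, for all $K,D,\sigma$, some empirical measure of $K$ points satisfies*

$$
d_{\rm Kol}(h,Z)\ge c\,\min\Big\{1,\ \frac1{\sqrt D}+\frac{\log^2(eK)}{D}\Big\}. \tag{5}
$$

The proof is in Appendix B. It needs no separation of the means and no lower bound on the weights.

> **Dataset size.** Normality holds uniformly over $K$-component mixtures exactly when $\log K=o(\sqrt D)$. The single-Gaussian rate $D^{-1/2}$ persists exactly when $\log K=O(D^{1/4})$.

For example, take $D=3\cdot512^2$ and any dataset of at most $10^9$ images. By (4), the probability that $h$ lies below the normal $q$-quantile is within $0.01$ of $q$, for every $q$ and every noise level.

## 4 Normality for arbitrary data

The number of atoms governs the worst case. For a given distribution, the relevant quantities are $L$ and $V$. Guidance is applied over a range of noise levels, and in that setting these two quantities give an exact criterion.

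**Theorem 2 (Normality criterion).** *For every $\nu$ and $\sigma$,*

$$
\big|\sqrt\delta-\lambda\sqrt V\big|\le\lambda\sqrt L. \tag{6}
$$

*In particular, $L+V=o(D)$ implies $h\Rightarrow Z$. For any sequence $(\nu_D)$ and any nonempty open interval $J\subset(0,\infty)$, the following are equivalent:*

1. *$h\Rightarrow Z$ for every $\sigma\in J$;*
2. *$L+V=o(D)$ for every $\sigma\in J$.*

> **Source of normality.** The noisy sample must determine the noise up to a vanishing error per coordinate. It must also determine the atypicality $\kappa(M)$ up to $o(\sqrt D)$.

Two sufficient conditions avoid computing $V$.

**Corollary 1.** *Each of the following implies $h\Rightarrow Z$:*

1. *$L=o(\sqrt D)$;*
2. *$\nu$ is uniform on a $K$-point orbit of a finite group of isometries, and $\log K=o(D)$.*

*In neither case can $o$ be replaced by $O$.*

The first condition involves only the optimal training loss. The second shows that symmetry raises the threshold for $\log K$ from $\sqrt D$ to $D$. See Appendix C for the proofs.

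## 5 Beyond the Gaussian limit

### 5.1 The limit laws

Let $Q$ be a compactly supported law on $\mathbb R$, let $U\sim Q$ be independent of $Z$, and let $\phi_1$ be the density of $Z$. Define

$$
s_Q(t)=-(\log Q*\phi_1)'(t)=t-\mathbb E[U\mid U+Z=t],\qquad
\Lambda_Q=\operatorname{Law}\big(s_Q(U+Z)\big).
$$

For $0\le b<\infty$, put

$$
\mathcal M_b=\Big\{\int\Lambda_Q\,\mathsf P(dQ):\ \mathsf P\text{ is a probability measure on the laws }Q\text{ on }[0,b]\Big\}.
$$

Let $\mathcal M_\infty$ be the weak closure of $\bigcup_{b<\infty}\mathcal M_b$. Note that $\mathcal M_0=\{\mathcal N(0,1)\}$.

**Theorem 3 (Limit laws).** *Suppose that $\log K_D=o(D)$ and $\sqrt{2/D}\,\log K_D\to b\in[0,\infty]$.*

1. *For any $\nu_D\in\mathcal P_{K_D,D}$ and any noise levels, every subsequential limit law of $h$ belongs to $\mathcal M_b$.*
2. *Every element of $\mathcal M_b$ is the limit law of $h$ for some sequence of empirical measures of $K_D$ points.*

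> **Reduction to one dimension.** Whatever the arrangement of the means, the limit is built from scores of scalar Gaussian convolutions. The number of components restricts only the length of the interval carrying the scalar prior.

If $Q$ is a law on $[0,b]$ with $b<\infty$ and is not a point mass, then $\Lambda_Q$ has variance below one. On the other hand, $s_Q(U+Z)\ge Z-b$, so its upper tail is heavier than that of any Gaussian with variance below one. Thus $\Lambda_Q$ is not Gaussian, and rescaling $h$ cannot restore normality.

### 5.2 The worst-case variance

Let

$$
\rho(a)=\inf_{\hat u}\sup_{|u|\le a}\mathbb E\big(\hat u(u+Z)-u\big)^2
$$

be the minimax risk for a bounded normal mean, and set $\rho(\infty)=1$. For finite $a$, it equals the largest Bayes risk over priors on $[-a,a]$, and $1-\rho(a)\sim\pi^2/a^2$ as $a\to\infty$ (Casella and Strawderman, 1981; Bickel, 1981).

**Corollary 2.** *Under the assumptions of Theorem 3,*

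$$
\lim_{D\to\infty}\ \inf_{\nu\in\mathcal P_{K_D,D}}\operatorname{Var}h=1-\rho(b/2).
$$

When $\log K\sim c\sqrt D$, the smallest limiting variance is therefore $1-\rho(c/\sqrt2)$, which behaves like $2\pi^2/c^2$ for large $c$. When $\log K\gg\sqrt D$, the statistic can converge to zero. Appendix D proves both results of this section.

## 6 Related Work

Karczewski et al. (2025) introduced (1) and proved normality for fixed $K$. The comparison of $h$ with the chi-square variable $S$ is theirs. They also treated non-isotropic Gaussians under a different normalization. Zilberstein et al. (2026) observed that for $p=\mathcal N(\mu,\Omega)$ the variance of (1) is $\sigma^4\operatorname{tr}(\Omega^{-2})/D$, so the quantile interpretation can fail. Theorem 2 identifies when this happens for general data.

Kadkhodaie et al. (2026) studied the estimation of the noise level from one sample. For data of metric entropy $k$, they bounded the posterior noise energy, which is an affine function of $h$, and obtained a relative squared error of order $D^{-1}+k^2D^{-2}$. Shen (2026) showed that this rate is minimax up to logarithmic factors. The scale $k\asymp\sqrt D$ thus already appears in these works. Their results concern orders of estimation error, whereas ours concern the distribution of $h$.

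Shen's lower bound mixes centered Gaussians of different variances and replaces them by finite point clouds. We borrow that construction in Appendix B.2. To reach the exact constant in Theorem 3, we discretize by the soft-covering argument (Han and Verdú, 1993; Cuff, 2013), applied to both $p$ and $\Delta p$.

Polyanskiy and Verdú (2014) controlled the information density of a Gaussian channel with the Poincaré inequality, and Zieder, Dytso and Cardone (2022) related its variance to the denoising error. Lemma A.1 is that argument. Our upper bound combines Stein's method with Gaussian integration by parts, as in Chatterjee (2009) and Nourdin and Peccati (2012).

## 7 Conclusion

We determined the worst-case accuracy of the normal approximation behind Density Guidance, an exact criterion for its validity along a diffusion, and the laws that replace it for subexponentially large datasets. The results concern exact scores and samples from the unguided marginal. We leave open whether $L=o(D)$ is necessary for normality at one isolated noise level, and which limits occur when $\log K$ is proportional to $D$.

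## Impact Statement

This work is a mathematical analysis of an existing calibration rule. It introduces no new model or generative capability.

## A Auxiliary results

By rescaling, we take $\sigma=1$ except where the noise level is explicitly varied. Let $\phi$ be the standard Gaussian density on $\mathbb R^D$.

### A.1 Posterior identities

Write $\langle\cdot\rangle$ for expectation given $X=x$, under which $\varepsilon=x-M$. Set

$$
m=\langle\varepsilon\rangle,\qquad v=\varepsilon-m=\langle M\rangle-M,\qquad \Sigma=\langle vv^T\rangle .
$$

Thus $L=\mathbb E\|v\|^2=\mathbb E\operatorname{tr}\Sigma=\mathbb E[\varepsilon\cdot v]$. Differentiation under the integral gives

$$
\nabla\log p=-m,\qquad \nabla m=\mathbf I_D-\Sigma,\qquad
\nabla\langle G\rangle=\langle\nabla_xG\rangle-\operatorname{Cov}(G,\varepsilon\mid X=x), \tag{7}
$$

where $G$ is a bounded function of $M$ or a polynomial in $\varepsilon$. Gaussian integration by parts with $M$ fixed gives

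$$
\mathbb E[Sf(X)]=\frac\lambda2\,\mathbb E[\varepsilon\cdot\nabla f(X)]=\frac\lambda2\,\mathbb E[\Delta f(X)]. \tag{8}
$$

The first equality needs only $f\in C^1$, and $f$ may also depend on $M$. In every use below, the functions and derivatives involved are bounded by polynomials in $\varepsilon$ and its posterior moments. By Jensen's inequality these have moments of all orders, which justifies the integrations by parts.

### A.2 The log-density

**Lemma A.1.** *Define*

$$
\imath=\log\frac{\phi(\varepsilon)}{p(X)},\qquad \xi=\imath-\kappa(M),\qquad
T(x)=-\lambda\Big(\log p(x)+\frac D2\log(2\pi e)\Big).
$$

*Then $\mathbb E[\xi\mid M]=0$, $\mathbb E\xi^2\le L$, and*

$$
T(X)=S+\lambda\kappa(M)+\lambda\xi. \tag{9}
$$

*Proof.* The identity (9) and the relation $\mathbb E[\imath\mid M]=\kappa(M)$ follow from the definitions. With $M$ fixed, (7) gives $\nabla_\varepsilon\imath=-v$. The Gaussian Poincaré inequality now gives $\mathbb E\xi^2\le\mathbb E\|v\|^2=L$. ∎

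### A.3 Moments of finite mixtures

**Lemma A.2.** *Let $\nu\in\mathcal P_{K,D}$ and $\ell=\log(eK)$. Then*

$$
\mathbb E(1+\kappa(M))^2\le\ell^2,\qquad \mathbb E\|v\|^4\le64\ell^2,\qquad \mathbb E(\kappa(M)-\log K)_+\le1 .
$$

*Proof.* Let $\mu_j$ and $\pi_j$ be the atoms and weights, and put $\phi_j=\phi(\cdot-\mu_j)$. Since $p\ge\pi_j\phi_j$, we have $\kappa(\mu_j)\le\log(1/\pi_j)$. Hence $\mathbb Ee^{\kappa(M)}\le K$, and the third claim follows from $y_+\le e^y$.

Let $M'$ be a conditionally independent copy of $M$ given $X$. Since $p\ge(\pi_i\phi_i\pi_j\phi_j)^{1/2}$,

$$
\Pr(M=\mu_i,M'=\mu_j)=\int\frac{\pi_i\phi_i\,\pi_j\phi_j}{p}\le\sqrt{\pi_i\pi_j}\;e^{-\|\mu_i-\mu_j\|^2/8}.
$$

As $v=\mathbb E[M'-M\mid M,X]$, Jensen's inequality yields

$$
\mathbb Ee^{\|v\|^2/8}\le\mathbb Ee^{\|M-M'\|^2/8}\le\Big(\sum_j\sqrt{\pi_j}\Big)^2\le K.
$$

The function $(1+\log y)^2$ is increasing and concave on $[1,\infty)$. Thus any $Y\ge0$ with $\mathbb Ee^Y\le K$ satisfies $\mathbb E(1+Y)^2\le\ell^2$. Apply this to $\kappa(M)$ and to $\|v\|^2/8$. ∎

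### A.4 Soft covering

**Lemma A.3.** *Let $\nu$ be any data law, $K\ge1$ and $r\ge0$. Put*

$$
\beta=4\Pr(\imath>\log K-r)^{1/2}+2e^{-r/2}.
$$

*There is an empirical measure of $K$ points whose statistic $\hat h$, evaluated at its own noisy sample, satisfies $d_{\rm BL}(\hat h,h)\le3\sqrt\beta$.*

*Proof.* Draw the $K$ points independently from $\nu$, and let $\hat p$ be the resulting mixture density. Let $w$ be either $1$ or $S$, viewed as a function of $x-\mu$. In both cases $\mathbb Ew^2=1$. The integral $\int w(x-\mu)\phi(x-\mu)\,\nu(d\mu)$ equals $p$ or $hp$, and its empirical version equals $\hat p$ or $\hat h\hat p$.

Split the integrand according to whether $\phi(x-\mu)\le Ke^{-r}p(x)$. The part where this fails contributes at most $2\Pr(\imath>\log K-r)^{1/2}$ to the expected $L^1$ error, by Cauchy–Schwarz. The empirical average of the other part has variance at most $e^{-r}p(x)^2\langle w^2\rangle$ at each $x$, so it contributes at most $e^{-r/2}$. Hence some choice of the points satisfies

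$$
\|\hat p-p\|_1+\|\hat h\hat p-hp\|_1\le\beta.
$$

We have the pointwise bound

$$
|\hat h-h|\min(p,\hat p)\le|\hat h\hat p-hp|+|h|(p-\hat p)_++|\hat h|(\hat p-p)_+ .
$$

Since $\int h^2p\le1$ and $\int\hat h^2\hat p\le1$, each of the last two terms integrates to at most $\sqrt\beta$. Therefore

$$
d_{\rm BL}(\hat h,h)\le\|\hat p-p\|_1+\int|\hat h-h|\min(p,\hat p)\le\beta+2\sqrt\beta .
$$

This proves the claim for $\beta\le1$. For $\beta>1$ it follows from $d_{\rm BL}\le2$. ∎

## B Derivation of the sharp rate

### B.1 Upper bound

**Lemma B.1.** *For every data law,*

$$
d_{\rm TV}(h,Z)\le2\lambda+\lambda^2L+\delta+\frac\lambda2\sqrt{\delta\,\mathbb E\|v\|^4}.
$$

*Proof.* **Step 1: Reduce to a Stein kernel.** Let $\tau=\frac\lambda2\,m\cdot\nabla h$. For bounded $f\in C^1(\mathbb R)$ with bounded derivative, (8) gives

$$
\mathbb E[hf(h)]=\mathbb E[Sf(h)]=\mathbb E[\tau f'(h)].
$$

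For continuous $g:\mathbb R\to[0,1]$, Stein's equation $f'(y)-yf(y)=g(y)-\mathbb Eg(Z)$ has a bounded $C^1$ solution with $|f'|\le2$ (Nourdin and Peccati, 2012, Theorem 3.3.1). Such $g$ suffice to compute total variation. Hence $d_{\rm TV}(h,Z)\le2\,\mathbb E|\tau-1|$.

**Step 2: Compute the kernel.** By (7), $\nabla h=\lambda m-\operatorname{Cov}(S,\varepsilon\mid X)$, so

$$
\tau=\frac{\|m\|^2}D-\frac\lambda2\operatorname{Cov}(S,m\cdot\varepsilon\mid X).
$$

Substitute $\|m\|^2=\langle\|\varepsilon\|^2\rangle-\operatorname{tr}\Sigma$ in the first term and $2m\cdot\varepsilon=\|\varepsilon\|^2+\|m\|^2-\|v\|^2$ in the second. This gives

$$
\tau-1=\lambda h-\frac{\operatorname{tr}\Sigma}D-\frac12\operatorname{Var}(S\mid X)+\frac\lambda4\operatorname{Cov}(S,\|v\|^2\mid X).
$$

The claim follows from $\mathbb E|h|\le1$, $\mathbb E\operatorname{Var}(S\mid X)=\delta$ and Cauchy–Schwarz. ∎

Taking $\nu$ to be a point mass shows that $d_{\rm TV}(S,Z)\le2\lambda$.

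*Proof of (4).* The conditional mean $h$ approximates $S$ in $L^2$ at least as well as $T(X)$ does. Lemmas A.1 and A.2, together with $L\le2\mathbb E\kappa(M)$, give

$$
\delta\le\lambda^2\big(\mathbb E\kappa(M)^2+L\big)\le\lambda^2\ell^2 .
$$

Also $L\le2\log K\le\ell^2/2$ and $\mathbb E\|v\|^4\le64\ell^2$. By Lemma B.1,

$$
d_{\rm TV}(h,Z)\le2\lambda+\Big(\frac12+1+4\Big)\lambda^2\ell^2\le\frac3{\sqrt D}+\frac{11\ell^2}D.\qquad∎
$$

### B.2 Mixtures with a prescribed law

**Lemma B.2.** *Let $B>0$ and $0<\theta<1/2$. Let $Q$ be finitely supported in $[0,\min\{B,(1-2\theta)\lambda\log K\}]$, with smallest weight $q_0$. Some empirical measure of $K$ points satisfies*

$$
d_{\rm BL}(h,\Lambda_Q)\le C_B\lambda+8q_0^{-1/4}K^{-\theta^2/8},
$$

*where $C_B$ depends only on $B$.*

*Proof.* **Step 1: Mix Gaussians of nearby variances.** Draw $U\sim Q$ and then $M\sim\mathcal N(0,\lambda U\mathbf I_D)$. Given $U=u$, the sample $X$ has the density $p_u$ of $\mathcal N(0,\omega_u\mathbf I_D)$, where $\omega_u=1+\lambda u$. With $t=\frac\lambda2(\|x\|^2-D)$, direct computation gives

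$$
\frac\lambda2\frac{\Delta p_u}{p_u}=\frac{t-u}{\omega_u^2},\qquad
\log\frac{p_u}{\phi}=\frac{tu}{\omega_u}+\frac1{\lambda^2}\Big(\frac{\lambda u}{\omega_u}-\log\omega_u\Big).
$$

These expressions differ from $t-u$ and $tu-u^2/2$, respectively, by $O_B(\lambda(1+|t|))$.

The statistic $h$ is the average of the first expression under weights proportional to $Q(u)p_u(x)$. The function $s_Q(t)$ is the average of $t-u$ under weights proportional to $Q(u)e^{tu-u^2/2}$. Changing log-weights by at most $d$ changes the mean of a $[0,B]$-valued variable by at most $Bd$, because the derivative along the linear interpolation is a covariance. Thus

$$
|h-s_Q(t)|\le C_B\lambda(1+|t|).
$$

At $x=X$ we have $t=U+\omega_US'$, where $S'$ has the law of $S$ and is independent of $U$. Moreover, $s_Q'(t)=1-\operatorname{Var}(U\mid U+Z=t)$, so $s_Q$ is $(1+B^2)$-Lipschitz. It follows that $\mathbb E|h-s_Q(U+S')|=O_B(\lambda)$. Since $d_{\rm TV}(S',Z)\le2\lambda$, we get $d_{\rm BL}(h,\Lambda_Q)=O_B(\lambda)$.

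**Step 2: Bound the information density.** Given $U=u$, the inequality $p\ge q_0p_u$ yields

$$
\imath\le\log\frac1{q_0}+\frac D2\log\omega_u+\sum_{i=1}^D\frac12\Big(\frac{X_i^2}{\omega_u}-\varepsilon_i^2\Big).
$$

The standard normal variables $X_i/\sqrt{\omega_u}$ and $\varepsilon_i$ have correlation $\omega_u^{-1/2}$. Factoring the difference of squares shows that the summands are independent copies of $(1-1/\omega_u)^{1/2}Z_1Z_2$, where $Z_1,Z_2$ are independent standard normals. Their moment generating function at $\theta$ is

$$
(1-\theta^2+\theta^2/\omega_u)^{-1/2}\le\omega_u^{\theta^2/2},
$$

by the weighted arithmetic–geometric mean inequality. Also $\frac D2\log\omega_u\le u/\lambda\le(1-2\theta)\log K$. Therefore

$$
\mathbb Ee^{\theta\imath}\le q_0^{-1}K^{(\theta+\theta^2)(1-2\theta)}\le q_0^{-1}K^{\theta-\theta^2}.
$$

**Step 3: Discretize.** For $r=\frac\theta2\log K$, Markov's inequality gives $\Pr(\imath>\log K-r)\le q_0^{-1}K^{-\theta^2/2}$. Lemma A.3 applies with $\beta\le6q_0^{-1/2}K^{-\theta^2/4}$. Since $3\sqrt6<8$, the triangle inequality completes the proof. ∎

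### B.3 Lower bound

*Proof of (5).* Let $\mathcal E$ be the supremum of $d_{\rm Kol}(h,Z)$ over empirical measures of $K$ points. All constants in this proof are universal.

**Step 1: The term $D^{-1/2}$.** If all the points coincide, then $h=S$. The Edgeworth expansion of the chi-square law gives

$$
\Pr(S\le0)=\frac12+\frac{1+o(1)}{3\sqrt{\pi D}}.
$$

Also $d_{\rm Kol}(S,Z)>0$ for each $D$. Hence $\mathcal E\ge c_1\lambda$ for all $D$.

**Step 2: A two-point prior.** Let $Q$ be uniform on $\{0,2a\}$. With $y=U+Z-a$,

$$
s_Q(U+Z)=y-a\tanh(ay)=(1-a^2)y+O(a^4|y|^3).
$$

Take $f(x)=e^{-x^2/2}$ and put $\alpha=(1-a^2)^2$. Since $y$ is an equal mixture of $\mathcal N(\pm a,1)$,

$$
\int f\,d\Lambda_Q=\frac{e^{-\alpha a^2/(2+2\alpha)}}{\sqrt{1+\alpha}}+O(a^4)=\frac1{\sqrt2}\Big(1+\frac{a^2}4\Big)+O(a^4).
$$

So there is $a_0>0$ such that $\int f\,d\Lambda_Q-\mathbb Ef(Z)\ge a^2/6$ for $0\le a\le a_0$.

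**Step 3: The term $(\log K)^2/D$.** Set $a=\min\{a_0,\lambda\log K/4\}$. If $\log K<D^{1/4}$, then $a^2\le\lambda$.

Otherwise, apply Lemma B.2 with $\theta=1/4$ and $B=2a_0$. Its error is $O(\lambda)$, because $K^{-1/128}\le e^{-D^{1/4}/128}$. The function $f$ is bounded by 1, is 1-Lipschitz, and has total variation 2. Hence $2\mathcal E\ge a^2/6-C\lambda$.

In both cases, Step 1 gives $a^2+\lambda\le C'\mathcal E$. Since $\log^2(eK)\le2+2\log^2K$, this proves (5). ∎

## C Derivation of the normality criterion

**Lemma C.1.** *If $\nu$ is not a point mass, then for every $\gamma_1>0$,*

$$
\int_0^{\gamma_1}\frac{2\gamma}{\delta(\gamma)}\,d\gamma\le\frac{D\gamma_1^2}{L(\gamma_1)},
$$

*where $\delta$ and $L$ are viewed as functions of $\gamma=\sigma^{-2}$.*

*Proof.* Fix a noise level and rescale it to one. Put $R=\mathbb E\|\Sigma\|_F^2$ and $\Theta=\varepsilon\cdot v-\operatorname{tr}\Sigma$. Then $\mathbb E[\Theta\mid X]=0$.

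With $M$ fixed, $v$ is a function of $\varepsilon$ with Jacobian $\Sigma$, so $\Theta=\varepsilon\cdot v-\operatorname{div}v$. Integration by parts gives

$$
\mathbb E[\Theta S]=\mathbb E[v\cdot\nabla_\varepsilon S]=\lambda L.
$$

The second-order Stein formula (Bellec and Zhang, 2021) states that

$$
\mathbb E(\varepsilon\cdot v-\operatorname{div}v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big)
$$

for a smooth field $v$ that is square integrable together with its Jacobian. Thus $\mathbb E\Theta^2=L+R$. By Cauchy–Schwarz,

$$
\lambda^2L^2=\big(\mathbb E[\Theta(S-h)]\big)^2\le\delta\,(L+R).
$$

Now undo the rescaling. We have $L=\gamma\operatorname{mmse}(\gamma)>0$, and (3) gives $R=-\gamma^2\operatorname{mmse}'(\gamma)$. Hence

$$
\frac{2\gamma}{D\,\delta(\gamma)}\le\frac{\gamma(L+R)}{L^2}=\frac d{d\gamma}\,\frac{\gamma}{\operatorname{mmse}(\gamma)}.
$$

Integrating over $(0,\gamma_1)$ proves the lemma. ∎

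*Proof of Theorem 2.* Apply the seminorm $Y\mapsto(\mathbb E\operatorname{Var}(Y\mid X))^{1/2}$ to (9). It vanishes on $T(X)$, equals $\sqrt\delta$ on $S$, equals $\lambda\sqrt V$ on $\lambda\kappa(M)$, and is at most $\lambda\sqrt L$ on $\lambda\xi$. The triangle inequality gives (6). With (2), this proves that $L+V=o(D)$ is sufficient.

Conversely, assume normality throughout $J$. Fix $\sigma_1\in J$, choose $\sigma_0\in J$ with $\sigma_0>\sigma_1$, and put $\gamma_i=\sigma_i^{-2}$. Point masses have $L=V=0$ and can be discarded from the sequence. By (2), $\delta(\gamma)\to0$ for every $\gamma\in[\gamma_0,\gamma_1]$. Fatou's lemma shows that the integral in Lemma C.1 tends to infinity, so $L(\gamma_1)=o(D)$. Then (6) gives $V=o(D)$ at $\sigma_1$. ∎

*Proof of Corollary 1.* With $M$ fixed, $\imath$ has gradient $-v$ and Hessian $-\Sigma$ in $\varepsilon$, so it is concave:

$$
\imath(\varepsilon')\le\imath(\varepsilon)-v\cdot(\varepsilon'-\varepsilon).
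$$

Averaging over an independent standard Gaussian $\varepsilon'$ gives $\varepsilon\cdot v\ge-\xi$. Since $\mathbb E[\varepsilon\cdot v]=L$ and $\mathbb E\xi=0$,

$$
\mathbb E|\varepsilon\cdot v|\le L+2\mathbb E\xi_+\le L+\sqrt L.
$$

The variable $S$ differs from the $X$-measurable variable $\frac\lambda2(\|m\|^2-D)$ by $\frac\lambda2(2\varepsilon\cdot v-\|v\|^2)$. Hence

$$
\mathbb E|S-h|\le\lambda\big(3L+2\sqrt L\big),
$$

which proves the first claim. For an orbit, symmetry makes $\kappa(M)$ constant. Thus $V=0$ and $L\le2\log K$, and Theorem 2 proves the second claim.

For sharpness of the first claim, use (5) with $\log K\sim\sqrt D$, so that $L=O(\sqrt D)$. For the second, take $\nu$ uniform on $\{-1,1\}^D$ and $\sigma=1$. By independence of the coordinates, $\delta=\frac12\mathbb E\operatorname{Var}(\varepsilon_1^2\mid X_1)$, which is positive and does not depend on $D$. ∎

## D Derivation of the limit laws

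By (9), the log-density reveals $S+\lambda\kappa(M)$ up to a small error. The sample may carry further information about $\kappa(M)$. We show that, in the limit, this information only selects the scalar prior $Q$.

### D.1 Smoothness of posterior probabilities

**Lemma D.1.** *Let $G\in[0,1]$ and $N$ be functions of $M$, with $N$ taking countably many values. Put $a(x,n)=\mathbb E[G\mid X=x,N=n]$. Then*

$$
\mathbb E\|\nabla_xa(X,N)\|^2\le\sqrt{2\mathcal I}.
$$

*Proof.* Let $\zeta$ be an independent standard Gaussian vector. Put $W=X+\zeta$ and $d=M-\mathbb E[M\mid W]$. By (3) and monotonicity of the mmse,

$$
\mathbb E\|d\|^2=\operatorname{mmse}(1/2)\le4\mathcal I.
$$

Applying (7) conditionally on $N$ gives $\nabla a=\mathbb E[(G-a)M\mid X,N]$. Also $\mathbb E[G-a\mid X,N,\zeta]=0$. Therefore

$$
\mathbb E\|\nabla a\|^2=\mathbb E[(G-a)\,d\cdot\nabla a].
$$

The vector $\eta=(\varepsilon-\zeta)/\sqrt2$ is standard Gaussian and independent of $(M,W)$, and $X=(M+W)/2+\eta/\sqrt2$. With $(M,W)$ fixed, the variables $G$, $N$ and $d$ are constant, and

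$$
\nabla_\eta(G-a)^2=-\sqrt2\,(G-a)\nabla a.
$$

Integrating by parts in $\eta$ gives

$$
\mathbb E\|\nabla a\|^2=-\frac1{\sqrt2}\,\mathbb E\big[(d\cdot\eta)(G-a)^2\big]\le\frac1{\sqrt2}\big(\mathbb E\|d\|^2\big)^{1/2}\le\sqrt{2\mathcal I}.\qquad∎
$$

### D.2 Reduction to one dimension

**Lemma D.2.** *Let $b<\infty$, and let $(\nu_D)$ satisfy $\mathcal I=o(D)$. Suppose that $U\in[0,b]$ and $N\in\mathbb R$ are functions of $M$, that $N$ takes countably many values, and that*

$$
\mathbb E|\lambda\kappa(M)-N-U|\to0.
$$

*Then every subsequential limit law of $\tilde h=\mathbb E[S\mid X,N]$ belongs to $\mathcal M_b$.*

*Proof.* Here $o(1)$ denotes a random variable tending to zero in $L^1$. Put $Y=T(X)-N$, and let $\Pi$ be the conditional law of $U$ given $(X,N)$. Write $\Pi(g)=\int g\,d\Pi$, and let $u$ denote the identity function on $[0,b]$. Since $L\le2\mathcal I=o(D)$, Lemma A.1 gives

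$$
S=Y-U+o(1),\qquad \tilde h=Y-\Pi(u)+o(1). \tag{10}
$$

**Step 1: An integration-by-parts identity.** Let $\tilde m=\mathbb E[\varepsilon\mid X,N]$. For functions of $(x,n)$, define

$$
\mathcal Af=\frac\lambda2\big(2\tilde m\cdot\nabla_xf-\Delta_xf\big).
$$

Combining the two equalities in (8) and conditioning on $(X,N)$ gives

$$
\mathbb E[\tilde hf]=\mathbb E[\mathcal Af]. \tag{11}
$$

**Step 2: The action of $\mathcal A$.** By (7), $\nabla Y=\lambda m$ and $\Delta Y=\lambda(D-\operatorname{tr}\Sigma)$. Both $m$ and $\tilde m$ have mean squared distance at most $L$ from $\varepsilon$, so $\mathbb E\big|\tilde m\cdot m-\|\varepsilon\|^2\big|\le2\sqrt{LD}$. Consequently,

$$
\mathcal AY=\frac{2\tilde m\cdot m-D+\operatorname{tr}\Sigma}{D}=1+o(1),\qquad \mathbb E\|\nabla Y\|^2\le2 . \tag{12}
$$

Let $g$ be continuous on $[0,b]$, put $a=\Pi(g)$, and let $p_n$ be the density of $X$ given $N=n$. Compute $\Delta(p_na)/p_n$ once by differentiating the kernel and once by the product rule:

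$$
\mathbb E\big[g(U)(\|\varepsilon\|^2-D)\mid X,N\big]=a\,\mathbb E\big[\|\varepsilon\|^2-D\mid X,N\big]-2\tilde m\cdot\nabla a+\Delta a.
$$

Thus $\mathcal Aa=-\operatorname{Cov}(g(U),S\mid X,N)$. By (10), and by Lemma D.1 applied to an affine rescaling of $g(U)$,

$$
\mathcal A\,\Pi(g)=\operatorname{Cov}_\Pi(g,u)+o(1),\qquad
\lambda\,\mathbb E\|\nabla\Pi(g)\|^2\le C_g\sqrt{\mathcal I/D}\to0 . \tag{13}
$$

**Step 3: Pass to the limit.** Call $f$ *cylindrical* if

$$
f(t,\Pi)=\Psi\big(t,\Pi(g_1),\dots,\Pi(g_k)\big)
$$

with $\Psi\in C_c^\infty(\mathbb R^{k+1})$ and continuous $g_i$. Let $\Pi^s$ be the probability measure proportional to $e^{su}\,\Pi(du)$, and define

$$
\mathcal Df(t,\Pi)=\frac d{ds}\Big|_{s=0}f(t+s,\Pi^s).
$$

For cylindrical $f$, this equals $\partial_0\Psi+\sum_{i\ge1}\partial_i\Psi\,\operatorname{Cov}_\Pi(g_i,u)$.

With $y=(Y,\Pi(g_1),\dots,\Pi(g_k))$, the chain rule gives

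$$
\mathcal A\,\Psi(y)=\sum_i\partial_i\Psi\;\mathcal Ay_i-\frac\lambda2\sum_{i,j}\partial_{ij}\Psi\;\nabla y_i\cdot\nabla y_j .
$$

By (12), (13) and Cauchy–Schwarz, the right side is $\mathcal Df(Y,\Pi)+o(1)$.

The variables $Y$ are tight by (10), and the laws on $[0,b]$ form a compact metric space. Along a further subsequence, $(Y,\Pi)\Rightarrow(Y_*,\Pi_*)$, and then $\tilde h\Rightarrow Y_*-\Pi_*(u)$. The functions $(t-\Pi(u))f$ and $\mathcal Df$ are bounded and continuous, so (10) and (11) imply

$$
\mathbb E\big[(Y_*-\Pi_*(u))\,f(Y_*,\Pi_*)\big]=\mathbb E\big[\mathcal Df(Y_*,\Pi_*)\big]. \tag{14}
$$

**Step 4: Recover the prior.** Let $Q_{t,\Pi}$ be the probability measure proportional to $e^{-tu+u^2/2}\,\Pi(du)$. Then $\Pi$ is the posterior under the prior $Q_{t,\Pi}$ after observing $t$ in standard Gaussian noise. Hence

$$
t-\Pi(u)=s_{Q_{t,\Pi}}(t).
$$

The definition also shows that $Q_{t+s,\Pi^s}=Q_{t,\Pi}$. Take $\chi\in C_c^\infty(\mathbb R)$ and continuous $g_1,\dots,g_k$, and set

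$$
f(t,\Pi)=\chi(t)\prod_iQ_{t,\Pi}(g_i),\qquad\text{so that}\qquad \mathcal Df=\chi'(t)\prod_iQ_{t,\Pi}(g_i).
$$

Identity (14) holds for this $f$. To see this, replace $e^{-tu}$ by its Taylor polynomials in the numerator and denominator of each $Q_{t,\Pi}(g_i)$. These polynomials and their $t$-derivatives converge uniformly on $\operatorname{supp}\chi\times[0,b]$, and the denominators are eventually bounded away from zero there. The resulting functions $f_j$ are therefore cylindrical, with $f_j\to f$ and $\mathcal Df_j\to\mathcal Df$ uniformly.

Writing $Q_*=Q_{Y_*,\Pi_*}$, we obtain

$$
\mathbb E\Big[\big(\chi'(Y_*)-s_{Q_*}(Y_*)\chi(Y_*)\big)\prod_iQ_*(g_i)\Big]=0 .
$$

**Step 5: Identify the conditional law.** By the Stone–Weierstrass theorem, the products $\prod_iQ(g_i)$ span a dense subspace of the continuous functions of $Q$. So the first factor in the last display has conditional mean zero given $Q_*$. Using a countable family that is $C^1$-dense among test functions supported in each compact interval, this holds almost surely for all $\chi$ at once.

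Let $\omega$ be the conditional law of $Y_*$ given $Q_*=Q$, and put $q=Q*\phi_1>0$. Since $s_Q=-q'/q$, we have shown that

$$
\int\frac{(\chi q)'}{q}\,d\omega=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb R).
$$

Thus the measure $\omega/q$ has zero distributional derivative and is a multiple of Lebesgue measure. Normalization gives $\omega(dt)=q(t)\,dt$. Conditionally on $Q_*$, the limit $s_{Q_*}(Y_*)$ therefore has law $\Lambda_{Q_*}$. Its unconditional law belongs to $\mathcal M_b$. ∎

### D.3 Proof of Theorem 3

**Step 1: Limits for finite $b$.** We have $\mathcal I\le\log K_D=o(D)$. Take $N=0$ and $U=\min\{\lambda\kappa(M),b\}$. By Lemma A.2,

$$
\mathbb E|\lambda\kappa(M)-U|\le(\lambda\log K_D-b)_++\lambda\to0 .
$$

Lemma D.2 applies with $\tilde h=h$.

**Step 2: Limits for $b=\infty$.** Let $M'$ be a conditionally independent copy of $M$ given $X$. Subtracting the two versions of (9) gives, for large $D$,

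$$
\lambda\,\mathbb E|\kappa(M)-\kappa(M')|\le2+2\lambda\sqrt L\le3 .
$$

Fix $B>0$. For $\vartheta\in[0,B)$, round $\lambda\kappa(M)$ and $\lambda\kappa(M')$ down to the grid $\vartheta+B\mathbb Z$, and call the results $N$ and $N'$. A uniformly shifted grid separates two numbers with probability at most their distance divided by $B$. Hence some deterministic $\vartheta=\vartheta_D$ gives $\Pr(N\ne N')\le3/B$.

Let $\tilde h(X,N)=\mathbb E[S\mid X,N]$. Since $\mathbb E[\tilde h(X,N')\mid X,M]=h$ and $\mathbb E\tilde h^2\le1$, Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb E|\tilde h(X,N)-h|\le\mathbb E|\tilde h(X,N)-\tilde h(X,N')|\le2\sqrt{3/B}.
$$

Lemma D.2 applies with $U=\lambda\kappa(M)-N\in[0,B]$. Every subsequential limit law of $h$ is thus within $d_{\rm BL}$-distance $2\sqrt{3/B}$ of $\mathcal M_B$. Letting $B\to\infty$ places it in $\mathcal M_\infty$. This proves part 1.

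**Step 3: Attain finite mixtures.** For $b=0$, use a point mass. Suppose $b>0$, and let $Q_1,\dots,Q_n$ be finitely supported in $[0,b)$. Choose $\theta\in(0,1/2)$ so that all their atoms lie below $(1-2\theta)b$.

Split $K_D$ into $n$ integers that differ by at most one. Each part $K^{(i)}$ tends to infinity and satisfies $\lambda\log K^{(i)}\to b$. Lemma B.2 provides a cloud of $K^{(i)}$ points whose statistic converges in law to $\Lambda_{Q_i}$.

Translate the $i$-th cloud by $iRe_1$ and take the union. Fix $D$ and $\varepsilon$, and evaluate $p$ and $\Delta p$ at a point of one cloud plus $\varepsilon$. The contribution of that cloud does not depend on $R$, while the contributions of the others vanish as $R\to\infty$. So the law of $h$ tends to the mixture of the individual laws, with weights $K^{(i)}/K_D$. Choosing $R=R_D$ large enough gives the limit $\frac1n\sum_i\Lambda_{Q_i}$.

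**Step 4: Take the closure.** A law $\Lambda$ is attainable exactly when the infimum of $d_{\rm BL}(h,\Lambda)$ over empirical measures of $K_D$ points tends to zero. By the triangle inequality, the attainable laws form a closed set.

The map $Q\mapsto\Lambda_Q$ is weakly continuous on the laws of any compact interval, because $s_Q(t)$ is jointly continuous in $(Q,t)$. Hence the laws from Step 3 are dense in $\mathcal M_b$, including when $b=\infty$. This proves part 2. ∎

### D.4 Proof of Corollary 2

Since $\mathbb Eh^4\le15$, variances converge along weakly convergent subsequences. By tightness and Theorem 3, the limit in the corollary exists and equals the infimum of the variance over $\mathcal M_b$.

Each $\Lambda_Q$ is the law of $\mathbb E[Z\mid U+Z]$. It has mean zero and variance

$$
1-\mathbb E\operatorname{Var}(Z\mid U+Z)=1-\mathbb E\operatorname{Var}(U\mid U+Z).
$$

Mixing over $Q$ averages these variances. For finite $b$, the largest Bayes risk $\mathbb E\operatorname{Var}(U\mid U+Z)$ over priors on $[0,b]$ is $\rho(b/2)$, by translating the interval. For $b=\infty$, the infimum of the variance is zero because $\rho(a)\to1$ as $a\to\infty$. ∎
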